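# The Logarithmic Price of Roaming Misbehavior in Asynchronous Networks with Saturated Controls

Claude

*Autonomous unpublished manuscript*

**Abstract.** Resilient consensus with saturated controls is usually studied for a fixed set of misbehaving nodes. We let the misbehavior roam: any node can be affected, there is no dwell time, and at most $F$ nodes misbehave on average. States lie in an interval of length $L$, normal nodes have speed at most 1, and misbehaving nodes have speed at most $\rho\ge1$. For an accuracy $\varepsilon$, let $\Lambda=\log_{1+1/\rho}(L/\varepsilon)$. We show that no protocol can prevent $F\Lambda$ nodes (or all nodes, if there are fewer) from being wrong by more than $\varepsilon$ at the same time. Conversely, suppose that bursts of misbehavior are short and that nodes read absolute states accurately enough, apart from $O(F)$ false readings per poll. If every two nodes share $2F\Lambda+O(F)$ neighbors, a memoryless ternary protocol with independent clocks brings all but $F\Lambda+O(F)$ nodes into permanent agreement. Both leading terms are optimal for keeping a majority in agreement. We also treat robust graphs of large enough degree, and expanders whose degree does not depend on the network size.

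## 1 Introduction

A network of physical devices must often agree on a value although some of its units are faulty or under attack. The standard remedy is to discard extreme data [2], and the connectivity that this requires is described by graph robustness [3], [4].

Senejohnny, Sundaram, De Persis and Tesi [1] addressed this problem for nodes with independent clocks, using the ternary controllers of [5]. They proved approximate consensus when every two normal nodes share $3F+1$ neighbors, or $2F+1$ if the faults concern only data acquisition or timing. They also suggested that saturation helps resilience, because it bounds the damage done by a wrong control. Related results on robust graphs are in [6], [7]. In all these works the set of misbehaving nodes is fixed.

In a network that runs for a long time, however, no unit can be expected to stay correct forever. Faults that move between nodes were considered in [8]. Approximate agreement under such faults is solved in [9] for complete graphs, with thresholds between $3F+1$ and $6F+1$ nodes, and [10] treats non-complete graphs. Both works use synchronous rounds, tie the motion of the faults to the rounds, and let a released node overwrite its value. The storage protocols of [11] dispense with rounds but need a dwell time for the faults. A node with saturated control cannot overwrite its state. It has to travel back, and meanwhile the fault acts elsewhere. Inertia has been proposed as a resource for fault tolerance [12], but to our knowledge the redundancy needed for consensus in this setting has not been determined.

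This paper determines it up to an additive $O(F)$, for states confined to an interval of length $L$. Unlike the thresholds above, it depends on the accuracy. When faults respect the actuator limit of the normal nodes, keeping a majority in agreement takes
$$2F\log_2(L/\varepsilon)+O(F)$$
nodes, that is, **$2F$ nodes per bit of accuracy**.

The lower bound holds for every protocol. If faults can also restart nodes, half of it remains even when correctness is required only after the attack has ended (Theorem 1). The upper bound is attained by a memoryless ternary protocol, under a common-neighbor condition of the type used in [1]. It extends to robust graphs of large enough degree, with an extra term logarithmic in their depth (Theorem 2). If a small fraction of the normal nodes may be misled, expanders of degree $O(\log(L/\varepsilon))$ tolerate nearly the optimal fraction of roaming faults (Theorem 3). The positive results require short bursts, a bounded number of false readings per poll, and otherwise accurate readings in a common coordinate frame.

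The usual proofs rest on the monotonicity of the extreme normal states, which fails here. We replace it with a weighted counting inequality that bounds the number of displaced nodes over all time scales at once. The protocol discards extreme values as in [2] and, as in [10], does not privilege a node's own state. It then rounds its target to a grid, which prevents drift, and moves at full speed. We also use the propagation argument of [4], an attack budget modeled on [13], and almost-everywhere agreement in the spirit of [14].

## 2 System definition and main results

Consider a directed or undirected graph on a set $\mathcal I$ of $n$ nodes. Node $i$ reads the nodes in $\mathcal Q_i$, called its neighbors, and $d_i:=|\mathcal Q_i|$. The states are absolutely continuous and satisfy
$$\dot x_i(t)=u_i(t),\qquad x_i(t)\in[0,L],\qquad t\ge0. \tag{1}$$
The interval $[0,L]$ is a physical constraint on all nodes. Let $\mathcal M(t)$ be the set of nodes that misbehave at time $t$. The others are *normal at $t$*.

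Fix an integer $1\le F<n$, a speed ratio $\rho\ge1$ and an accuracy $0<\varepsilon<L/4$, and put
$$q:=1+1/\rho,\qquad \Lambda:=\log_q(L/\varepsilon).$$
Constants in $O(\cdot)$ depend only on $\rho$. An unknown set $\mathcal M_0$ of at most $F$ nodes has untrusted initial values. Let $\mathcal H$ be the convex hull of the other initial values.

Since every node can be attacked, we measure performance by the number of nodes that are wrong at the same time.

**Definition 1.** The network reaches *$(\varepsilon,N)$-consensus* if:

1. for every $t\ge0$, at most $N$ nodes lie outside $\mathcal H+[-\varepsilon,\varepsilon]$;
2. there are a time $T$ and a fixed interval $J$ of length at most $\varepsilon$ such that, for every $t\ge T$, at most $N$ nodes lie outside $J$.

Each property holds *strongly* if, at the times concerned, every normal node outside the interval also moves toward it at unit speed. ∎

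If $N<n/2$, the agreed value can be read from a majority at every instant after $T$. Strong consensus adds an individual guarantee: a node that has been normal for $L$ time units after $T$ lies in $J$.

### 2.1 Coordination protocol

The protocol has two parameters: an integer $k\ge0$ with $d_i\ge2k+1$ for all $i$, and a step $h$ such that $L/h$ is an integer. Put $\eta:=h/10$. The *grid* is $\{0,h,2h,\dots,L\}$.

*(i) Data acquisition.* At times given by its own clock, node $i$ measures its state and polls its neighbors. It holds the readings $y_i$ and $y_{ij}$, $j\in\mathcal Q_i$, until the next poll. A missing reading is replaced by any value and counts as false.

*(ii) Data transmission.* A node makes only its state available.

*(iii) Control logic.* Let $\underline y_i$ and $\overline y_i$ be the $(k+1)$-th smallest and the $(k+1)$-th largest of the $y_{ij}$, each rounded to the nearest grid point (downward in case of a tie). The target and the control are
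$$\tau_i:=\min\{\overline y_i,\ \underline y_i+h\},\qquad 
u_i:=\begin{cases}0&\text{if }|\tau_i-y_i|\le\eta,\\ \operatorname{sign}(\tau_i-y_i)&\text{otherwise.}\end{cases} \tag{2}$$
Note that $\underline y_i\le\tau_i\le\overline y_i$.

*(iv) Timing.* The polling times are arbitrary, subject to Assumption 3 below.

### 2.2 Assumptions and main results

**Assumption 1.** The map $\mathcal M(\cdot)$ is measurable and, for some $\kappa\ge0$,
$$\int_s^t|\mathcal M(\sigma)|\,d\sigma\le F(t-s)+\kappa\qquad\text{for all }0\le s\le t.$$

**Assumption 2.** Normal nodes follow the protocol and have $|u_i|\le1$. Misbehaving nodes are arbitrary, subject to (1) and $|u_i|\le\rho$.

**Assumption 3.** If $i$ is normal at $t$, then $|y_i(t)-x_i(t)|\le\eta$, and $|y_{ij}(t)-x_j(t)|\le\eta$ for all but at most $B$ neighbors $j$.

**Assumption (Design) 4.** For a given integer $D\ge1$, the step is $h=L/\lceil 11\rho D^2L/\varepsilon\rceil$, and $\kappa\le F\eta$.

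Assumption 1 holds with $\kappa=0$ whenever $|\mathcal M(t)|\le F$, however fast the set changes. A positive $\kappa$ also allows bursts in which all nodes misbehave. Faults that leave the control ternary, such as the acquisition and timing faults of [1], have $\rho=1$.

A truthful reading meets the tolerance in Assumption 3 if $\rho(\delta+\delta')+w\le\eta$, where $\delta$, $\delta'$ and $w$ bound the polling intervals, the delays and the noise. The $B$ exceptions account for transmission faults and can change at every poll. A node that holds worse data counts as misbehaving until it refreshes them.

A protocol *guarantees* a property if the property holds for all initial states and all admissible faults and polling times. The first result applies to arbitrary protocols on arbitrary graphs, even with exact readings.

**Theorem 1.** *Consider (1) under Assumptions 1 and 2.*

*(a) If a protocol guarantees property 1 of Definition 1 with $N<n$, then $N\ge F\lceil\Lambda\rceil$. This includes centralized protocols with incorruptible memory.*

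*(b) Suppose that $\kappa>0$, that all protocol variables and clocks reside in the nodes, and that a fault can return them to their start-up state. Suppose the protocol guarantees $\limsup_{t\to\infty}\operatorname{dist}(x_i(t),\mathcal H)\le\varepsilon$ for all $i$ whenever the misbehavior eventually stops. Then $n>F\lceil\log_q(L/(2\varepsilon))\rceil$.*

*(c) Suppose that each control is a fixed function of the node's latest readings, and that property 1 is guaranteed strongly. Then every node has more than $F\lceil\log_q(L/(4\varepsilon))\rceil$ neighbors.* ∎

The positive results use a quantitative form of robustness.

**Definition 2.** The graph is *$r$-robust with depth $D$* if, for every partition of $\mathcal I$ into two parts, one part $A_0$ starts a chain $A_0\subseteq A_1\subseteq\dots\subseteq A_D=\mathcal I$ in which every node of $A_p\setminus A_{p-1}$ has at least $r$ neighbors in $A_{p-1}$. ∎

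Every graph that is $r$-robust in the sense of [3] has this property with $D=n$. If every two nodes share $2r-1$ neighbors, it holds with $D=1$ (Lemma 5).

**Theorem 2.** *There is a constant $C$, depending only on $\rho$, with the following property. Let Assumptions 1–4 hold, and let the graph be $r$-robust with depth $D$, with $d_i\ge2r-1$ for all $i$ and*
$$r\ge F\big(\Lambda+C\ln(2D)\big)+2B .$$
*Then, for a suitable $k$, protocol (2) reaches $(\varepsilon,N)$-consensus strongly, with*
$$N\le F\big(\Lambda+C\ln(2D)\big),\qquad T\le CD^2L .$$
*Moreover, the long-run time average of the number of nodes outside $J$ is at most $(1+\rho)F$.* ∎

Apply Theorem 2 to the complete graph on $2r+1$ nodes and compare with Theorem 1(a). This gives the threshold stated in the introduction.

**Corollary 1.** *Let $B\le F$, and let $\eta$ and $\kappa$ be as in Assumption 4 with $D=1$. Under Assumptions 1–3, the least $n$ for which some graph and protocol guarantee $(\varepsilon,N)$-consensus with $N<n/2$ is $2F\Lambda+O(F)$.* ∎

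By Theorem 1(c), memoryless protocols need degrees of order $F\Lambda$ for strong consensus. Without the individual guarantee, the factor $F$ disappears from the degree.

**Theorem 3.** *Let Assumptions 1–4 hold with $D=1$, let $C$ be as in Theorem 2, and let $0<\xi<1$. Let the graph be undirected and $d$-regular, with all adjacency eigenvalues except the largest bounded by $3\sqrt d$ in modulus. Suppose that*
$$\frac Fn\le\frac{1-\xi}{2(\Lambda+C)},\qquad d\ge\frac{3600(\Lambda+C)}{\xi^3},\qquad B\le\frac{\xi d}{20}.$$
*Then, for a suitable $k$, protocol (2) reaches $(\varepsilon,N)$-consensus with $T\le CL$ and*
$$N\le\Big(F+\frac{900\,n}{\xi^2d}\Big)(\Lambda+C)<\frac n2 .$$ ∎

For fixed $d\ge3$, a random $d$-regular graph meets the spectral condition with probability tending to one as $n\to\infty$ [15]. By Theorem 1(a), no graph and no protocol can keep a majority correct when $F/n\ge1/(2\Lambda)$.

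Theorem 1 is proved in Section 3, and Theorems 2 and 3 in Sections 4–6.

## 3 Limits imposed by roaming misbehavior

The attack visits groups of nodes for geometrically decreasing times, so that all groups are still on their way back when it ends. The same pattern occurs in the scheduling of deteriorating jobs [16].

**Lemma 1.** *Let $0<c<L$ and $j:=\lceil\log_q(L/c)\rceil$. For any protocol, any initial state and any set of at most $jF$ nodes, there is an attack on these nodes, with $|\mathcal M(t)|\le F$, at the end of which all of them exceed $c$.*

*Proof.* Split the set into $j$ groups of at most $F$ nodes. For $p=1,\dots,j$ in turn, attack group $p$ for a time $Lq^{1-p}/\rho$. Its nodes move up at speed $\rho$ and stop if they reach $L$. When released, they have state at least $Lq^{1-p}$. The rest of the attack lasts
$$\sum_{l=p+1}^j\frac{Lq^{1-l}}{\rho}=Lq^{1-p}-Lq^{1-j}.$$
Normal nodes have speed at most 1. Hence every attacked node ends with state at least $Lq^{1-j}>c$. ∎

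*Proof of Theorem 1.* Let all nodes start at 0, so that $\mathcal H=\{0\}$, and let the readings be exact at the polling times.

(a) By Lemma 1 with $c=\varepsilon$, we have $N\ge\min\{n,F\lceil\Lambda\rceil\}$.

(b) If the bound fails, Lemma 1 brings all nodes above $2\varepsilon$. Next let all nodes misbehave for a time $\kappa/n$, which Assumption 1 permits. Keep them still and restart them at the end of this burst. What follows is a fault-free execution whose initial values all exceed $2\varepsilon$. The guarantee for that execution gives $\liminf x_i(t)>\varepsilon$. The guarantee for the whole execution gives $\limsup x_i(t)\le\varepsilon$, a contradiction.

(c) Suppose that the bound fails at node $i$. Consider readings in which the state of $i$ is at most $\varepsilon$ and all other values exceed $2\varepsilon$. These readings occur at time 0 in an execution with $\mathcal M_0=\{i\}$ and $\mathcal H\subset(2\varepsilon,L]$. The strong property therefore forces $u_i=1$ at such readings.

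Return to the execution that starts at 0. Node $i$ will never be attacked, so the strong property keeps $x_i\le\varepsilon$. By Lemma 1, all its neighbors other than itself can be brought above $4\varepsilon$ at a time $t$, and we let $i$ poll at $t$. These neighbors stay above $2\varepsilon$ on $[t,t+2\varepsilon]$. Thus $u_i=1$ on that interval and $x_i(t+2\varepsilon)\ge2\varepsilon$, a contradiction. ∎

## 4 Invariance properties

In Sections 4 and 5, Assumptions 1–4 hold and the protocol is (2). To treat Theorems 2 and 3 together, we allow up to $g$ nodes at a time to be misled by their neighborhoods, where $g\ge0$ is an integer. Theorem 2 uses $g=0$. Define
$$\Phi:=F+g,\qquad\gamma:=\frac1{1+\rho},\qquad S:=3Dh,\qquad W:=DS,$$
$$\nu(\beta,R):=\Phi\,\frac{1+\ln(1+R/\eta)}{\ln\big(1/(1-\beta)\big)}\qquad(0<\beta<1,\ R>0),$$
and
$$E_0:=\frac{2\Phi}{\gamma},\qquad E:=E_0+\nu(\gamma/2,W)+g,\qquad N:=\Big\lfloor E+\nu(\gamma,2L)+\frac{3\Phi}{\gamma}\Big\rfloor. \tag{3}$$
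We have $1/(1-\gamma)=q$ and $W/\eta=30D^2$. Assumption 4 gives $1+2L/\eta\le241\rho D^2L/\varepsilon$. Hence there is a constant $C_1$, depending only on $\rho$, such that
$$E\le C_1\Phi\ln(2D),\qquad N\le\Phi\big(\Lambda+C_1\ln(2D)\big). \tag{4}$$

Besides $d_i\ge2k+1$, we assume two graph properties, which are verified in Section 6.

**(G1)** For every set $X$ of at most $N$ nodes, at most $g$ nodes have more than $k-B$ neighbors in $X$.

**(G2)** For every partition of $\mathcal I$ into two parts, one part $A_0$ starts a chain $A_0\subseteq\dots\subseteq A_D$ with $|A_D|\ge n-g$. Each node of $A_1\setminus A_0$ has more than $k+B$ neighbors in $A_0$. For $p\ge2$, each node of $A_p\setminus A_{p-1}$ has more than $k+B+E$ neighbors in $A_{p-1}$.

The first lemma will show that no schedule does much better than that of Lemma 1. Given measurable sets $\mathcal M'(\sigma)\subseteq\mathcal I$, let $m_i(s,t)$ be the time that $i$ spends in $\mathcal M'$ during $[s,t]$. Call $i$ *$(\beta,R)$-loaded at $t$* if
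$$m_i(t-s,t)\ge\beta(s+\eta)\quad\text{for some }s\in(0,R].$$

**Lemma 2.** *Suppose that*
$$P(\sigma):=\int_{t-\sigma}^t|\mathcal M'(v)|\,dv\le\Phi(\sigma+\eta)\qquad\text{for all }\sigma\ge0. \tag{5}$$
*Then at most $\nu(\beta,R)$ nodes are $(\beta,R)$-loaded at $t$.*

*Proof.* Give node $i$ the weight
$$w_i:=\int_0^R\frac{\mathbf 1[i\in\mathcal M'(t-\sigma)]}{\sigma+\eta}\,d\sigma .$$
Let $i$ be loaded, with $s$ as in the definition and $m:=m_i(t-s,t)$. Since $1/(\sigma+\eta)$ is decreasing,
$$w_i\ge\int_{s-m}^s\frac{d\sigma}{\sigma+\eta}=\ln\frac{s+\eta}{s+\eta-m}\ge\ln\frac1{1-\beta}.$$
Integration by parts and (5) give
$$\sum_iw_i=\frac{P(R)}{R+\eta}+\int_0^R\frac{P(\sigma)}{(\sigma+\eta)^2}\,d\sigma\le\Phi\big(1+\ln(1+R/\eta)\big).$$
Dividing the second bound by the first proves the claim. ∎

We now relate this count to the dynamics. By (2) and Assumption 3, every normal node satisfies
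$$x_i>\tau_i+2\eta\ \Rightarrow\ u_i=-1,\qquad x_i<\tau_i-2\eta\ \Rightarrow\ u_i=1. \tag{6}$$

Fix a time $t_0$ and an interval $Z=[b,a]$ with endpoints on the grid. For $t\ge t_0$, define
$$e_i(t):=\operatorname{dist}(x_i(t),Z),\qquad X(t):=\{i:e_i(t)\ge4\eta\},$$
$$\mathcal M'(t):=\mathcal M(t)\cup\{i:|\mathcal Q_i\cap X(t)|>k-B\}.$$
For $t<t_0$, put $\mathcal M'(t):=\emptyset$. We say that *$Z$ holds from $t_0$* if $|X(t)|\le N$ for all $t\ge t_0$.

If $i\notin\mathcal M'(t)$, at most $k$ of its neighbor readings are at distance $5\eta=h/2$ or more from $Z$. After trimming and rounding, therefore,
$$b\le\underline y_i\le\tau_i\le\overline y_i\le a. \tag{7}$$
By (6), such a node moves toward $Z$ at unit speed whenever $e_i>2\eta$. Every node has speed at most $\rho$. Consequently, if $t-s\ge t_0$ and $e_i>2\eta$ on $(t-s,t]$, then
$$e_i(t)-e_i(t-s)\le(1+\rho)\,m_i(t-s,t)-s. \tag{8}$$
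Finally, if $|X|\le N$ on $[t_0,t)$, then (5) holds at $t$. This follows from (G1), Assumption 1 and $\kappa\le F\eta$.

**Lemma 3.** *If at most $E$ nodes have $e_i(t_0)>3\eta$, then $Z$ holds from $t_0$.*

*Proof.* The set of times $t\ge t_0$ with $|X(t)|>N$ is closed. Suppose that it is nonempty, and let $t$ be its minimum. Then (5) holds at $t$.

Consider $i\in X(t)$ with $e_i(t_0)\le3\eta$. Let $t-s$ be the last time in $[t_0,t]$ at which $e_i\le3\eta$.

*Case 1: $s\le2L$.* By (8), $\eta\le(1+\rho)m_i(t-s,t)-s$. Thus $i$ is $(\gamma,2L)$-loaded. By Lemma 2, there are at most $\nu(\gamma,2L)$ such nodes.

*Case 2: $s>2L$.* Apply (8) on $[t-2L,t]$. Its left side is at least $-L$, so $m_i(t-2L,t)\ge\gamma L$. By (5), these times sum to at most $3\Phi L$. There are therefore at most $3\Phi/\gamma$ such nodes.

Adding the at most $E$ nodes with $e_i(t_0)>3\eta$ gives $|X(t)|\le N$, a contradiction. ∎

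## 5 Convergence

We show that a long interval that holds can be shortened by one grid step. The cap $\underline y_i+h$ in (2) serves this purpose. An upper bound on the states loses only one step at each hop, while the lower bound $b+h$ propagates with no loss.

**Lemma 4.** *Suppose that $Z=[b,a]$ holds from $t_0$, that $a-b\ge10\rho D^2h$, and that at most $E_0$ nodes have $e_i(t_0)>3\eta$. Then there is $Z'\in\{[b,a-h],[b+h,a]\}$ such that, at time $t_0+W$, at most $E$ nodes are farther than $3\eta$ from $Z'$.*

*Proof.* For $t\in[t_0,t_0+W]$, let $Y(t)$ consist of the nodes with $e_i(t_0)>3\eta$ and the nodes that are $(\gamma/2,W)$-loaded at $t$. By Lemma 2, $|Y(t)|\le E-g$.

*Claim.* Let $t\in[t_0+S,t_0+W]$, $i\notin Y(t)$ and $c\in[a-Dh,a]$. Suppose that $\tau_i(\sigma)\le c$ for all $\sigma\in[t-S,t]$ with $i\notin\mathcal M'(\sigma)$. Then $x_i(t)\le c+3\eta$.

Suppose instead that $x_i(t)>c+3\eta$. If $x_i\le c+2\eta$ somewhere in $[t-S,t]$, let $t-s$ be the last such time. By (6), on $(t-s,t]$ the node has $u_i=-1$ whenever it is outside $\mathcal M'$. Hence $(1+\rho)m_i(t-s,t)\ge s+\eta$.

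Otherwise $x_i>c+2\eta$ throughout $[t-S,t]$. Let $t-s$ be the last time in $[t_0,t-S]$ at which $x_i\le a+3\eta$. Such a time exists because $e_i(t_0)\le3\eta$. Again $u_i=-1$ on $(t-s,t]$ whenever $i$ is outside $\mathcal M'$: use (7) up to time $t-S$, and the hypothesis afterward. Since $x_i(t)-x_i(t-s)>c-a\ge-Dh$ and $s\ge3Dh$,
$$(1+\rho)\,m_i(t-s,t)\ge s-Dh\ge(s+\eta)/2 .$$

In both cases $i$ is $(\gamma/2,W)$-loaded at $t$, which contradicts $i\notin Y(t)$. This proves the claim. The same argument proves its mirror image: for $c\in[b,b+Dh]$, targets at least $c$ give $x_i(t)\ge c-3\eta$.

Now partition the nodes according to whether $x_i(t_0)\le(a+b)/2$, and take the chain given by (G2). Note that
$$(a-b)/2\ge5\rho D^2h\ge\rho W+(D+1)h. \tag{9}$$

*Case 1: $A_0$ is the lower part.* Put $c_p:=a-(D+1-p)h$. By (9), all nodes of $A_0$, including the misbehaving ones, stay at or below $c_0$ on $[t_0,t_0+W]$. We prove by induction on $p\le D$ that
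$$x_i(t)\le c_p+3\eta\quad\text{for }t\in[t_0+pS,t_0+W]\text{ and }i\in A_p\setminus Y(t). \tag{10}$$

The case $p=0$ has just been shown. For $p\ge1$ it suffices to consider $i\in A_p\setminus A_{p-1}$. Let $\sigma\in[t-S,t]$. Then more than $k+B$ neighbors of $i$ have $x_j(\sigma)\le c_{p-1}+3\eta$. For $p=1$ this follows from (G2) and the bound on $A_0$. For $p\ge2$ it follows from (G2), the induction hypothesis and $|Y(\sigma)|\le E$.

If $i\notin\mathcal M'(\sigma)$, more than $k$ of its readings are therefore at most $c_{p-1}+4\eta$. Hence $\underline y_i(\sigma)\le c_{p-1}$ and $\tau_i(\sigma)\le c_p$. The claim gives (10).

At $t=t_0+W$, every node of $A_D\setminus Y(t)$ thus has $x_i\le a-h+3\eta$. By (7) and the mirror claim with $c=b$, it also has $x_i\ge b-3\eta$. At most $E$ nodes lie outside $A_D\setminus Y(t)$, so we can take $Z'=[b,a-h]$.

*Case 2: $A_0$ is the upper part.* By (9), all nodes of $A_0$ stay at or above $b+h$ on $[t_0,t_0+W]$. We repeat the induction with the bound in (10) replaced by $x_i(t)\ge b+h-3\eta$.

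In the inductive step, a node $i\in A_p\setminus A_{p-1}$ outside $\mathcal M'(\sigma)$ has more than $k$ readings that are at least $b+h-4\eta$. Hence $\overline y_i(\sigma)\ge b+h$. By (7), also $\underline y_i(\sigma)+h\ge b+h$. Thus $\tau_i(\sigma)\ge b+h$, and the mirror claim with $c=b+h$ completes the step.

At $t=t_0+W$, the claim with $c=a$ gives $x_i\le a+3\eta$ outside $Y(t)$. We can therefore take $Z'=[b+h,a]$. ∎

Lemma 4 needs an instant at which only $E_0$ nodes are displaced. Such instants recur, because the attack cannot sustain its peak.

**Proposition 1.** *Under (G1) and (G2), the network reaches $(\varepsilon,N)$-consensus with $N$ as in (3) and $T\le C_2D^2L$, where $C_2$ depends only on $\rho$.*

*Proof.* Let $Z_0$ be the smallest grid interval containing $\mathcal H$. At most $F\le E$ nodes start outside $Z_0$, so by Lemma 3 it holds from $t_0=0$. Since $h+4\eta\le\varepsilon$, property 1 follows.

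Suppose that $Z_j$ holds from $t_j$. If its length is less than $10\rho D^2h$, stop. Otherwise *wait* until the first time $s_j\ge t_j$ at which at most $E_0$ nodes are farther than $3\eta$ from $Z_j$. The set of such times is closed, and we put $s_j=\infty$ if it is empty. If $s_j<\infty$, Lemmas 4 and 3 give an interval $Z_{j+1}\subset Z_j$, shorter by $h$, that holds from $t_{j+1}:=s_j+W$. There are at most $L/h$ such steps.

It remains to bound the waiting time. On $[t_j,t_{j+1})$, define $\mathcal M'$ relative to $Z_j$, and let
$$V(t):=\sum_i\max\{\operatorname{dist}(x_i(t),Z_j)-3\eta,\,0\}.$$
By (6) and (7), for almost every $t$,
$$\dot V(t)\le-\big|\{i:\operatorname{dist}(x_i(t),Z_j)>3\eta\}\big|+(1+\rho)|\mathcal M'(t)|. \tag{11}$$
Initially $V(0)\le FL$. At $t_{j+1}$, at most $E$ terms of the new sum are nonzero, so $V$ jumps by at most $Eh$.

Take any time $t$ before the construction stops, and let $w$ be the time spent waiting in $[0,t]$. Then $t\le w+WL/h=w+3D^2L$. Integrating (11) gives
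$$0\le V(t)\le(F+E)L-E_0w+\frac{\Phi}{\gamma}(t+\eta).$$
Since $E_0=2\Phi/\gamma$, we obtain $w\le\gamma(F+E)L/\Phi+3D^2L+\eta$.

By (4), the construction therefore stops at some time $T\le C_2D^2L$, with a final interval $Z_*$. The interval $J:=Z_*+[-4\eta,4\eta]$ has length at most $11\rho D^2h\le\varepsilon$. This proves property 2. ∎

## 6 Robust graphs and sparse graphs

Recall from [3] that a graph is $r$-robust if, among any two disjoint nonempty sets of nodes, one contains a node with at least $r$ neighbors outside that set. Part (a) below is the propagation argument of [4].

**Lemma 5.** *(a) An $r$-robust graph is $r$-robust with depth $n$. (b) If every two nodes share at least $2r-1$ neighbors, then the graph is $r$-robust with depth 1 and $d_i\ge2r-1$ for all $i$.*

*Proof.* (a) Starting from either part, repeatedly add all nodes with at least $r$ neighbors in the current set. Each process stops within $n$ steps. If neither reaches $\mathcal I$, the complements of the two final sets are nonempty and disjoint. No node in either complement has $r$ neighbors outside it, which contradicts robustness.

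(b) Suppose that both parts of a partition $(A,A')$ fail. Then some $i\in A'$ has at most $r-1$ neighbors in $A$, and some $j\in A$ has at most $r-1$ neighbors in $A'$. These two nodes share at most $2r-2$ neighbors, a contradiction. The degree bound is immediate. ∎

From now on, $C:=\max\{2C_1+1,\,C_2\}$.

*Proof of Theorem 2.* Take $g=0$ and $k=N+B$, so that (G1) holds trivially. By (4),
$$r>N+E+2B=k+B+E.$$
This gives (G2), and also $d_i\ge2r-1\ge2k+1$. Proposition 1 yields $(\varepsilon,N)$-consensus with the stated bounds.

Since $g=0$, we have $\mathcal M'=\mathcal M$ for every interval that holds. Applying (6) and (7) to $Z_0$ and to $Z_*$ shows that both properties hold strongly.

Finally, (11) remains valid for $Z_*$ after time $T$. Every node outside $J$ is farther than $3\eta$ from $Z_*$, and $V$ is bounded. Integrating (11) and using Assumption 1 gives the bound $(1+\rho)F$ on the time average. ∎

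*Proof of Theorem 3.* Let $X\subseteq\mathcal I$. Apply the adjacency matrix to the vector $\mathbf 1_X-(|X|/n)\mathbf 1$, which is orthogonal to $\mathbf 1$. The spectral condition gives the standard mixing estimate
$$\sum_i\Big(|\mathcal Q_i\cap X|-\frac{d|X|}{n}\Big)^2\le9d\,|X|\Big(1-\frac{|X|}{n}\Big)\le\frac{9dn}{4}.$$
Put $\theta:=\xi/20$ and $g:=\lfloor900n/(\xi^2d)\rfloor$. For every $X$, all but at most $g$ nodes then satisfy
$$\big|\,|\mathcal Q_i\cap X|-d|X|/n\,\big|\le\theta d. \tag{12}$$
By (4) and the hypotheses,
$$N\le(F+g)(\Lambda+C)\le\frac{(1-\xi)n}{2}+\frac{\xi n}{4}=\Big(\frac12-5\theta\Big)n .$$

Take $k:=\lfloor(1/2-3\theta)d\rfloor$, so that $d\ge2k+1$. If $|X|\le N$ and $i$ satisfies (12), the integer $|\mathcal Q_i\cap X|+B$ is at most $(1/2-3\theta)d$, and hence at most $k$. This is (G1).

Given a partition, let $A_0$ be a part with at least $n/2$ nodes. A node satisfying (12) for $X=A_0$ has at least $(1/2-\theta)d>k+B$ neighbors in $A_0$. Adding these nodes to $A_0$ gives (G2) with $D=1$. Proposition 1 completes the proof. ∎

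## 7 An example

Take $L=\rho=1$ and the values $n=7$, $F=1$ and $\varepsilon=0.01$ used in the example of [1]. Let all nodes start at 0, and let a single fault visit them for the times $1,\frac12,\dots,\frac1{64}$. Whatever the protocol, all seven states end at or above $1/64>\varepsilon$. By Theorem 1(a), keeping a majority correct takes at least 15 nodes.

A second attack shows the roles of the grid and of full-speed motion. Return to general parameters with $\kappa>0$, and let all nodes start at 0. At the start of each period of length $\kappa/F$, push all nodes up at speed $\rho$ for a time $\kappa/n$. This respects Assumption 1.

Suppose first that the protocol rests whenever all readings coincide, as the one in [1] does. Then the nodes stay together and are carried to $L$, for every $n$.

Suppose next that every node knows the correct value 0 and applies $u_i=-x_i/L$, the strongest proportional feedback that never exceeds the actuator limit. While the common state is at most $\varepsilon$, each period raises it by at least $\rho\kappa/n-\varepsilon\kappa/(FL)$. All nodes therefore exceed $\varepsilon$ at some time, unless $n\ge\rho FL/\varepsilon$.

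Under Assumptions 3 and 4 with $B\le F$, the ternary protocol needs only $2F\log_q(L/\varepsilon)+O(F)$ nodes. In this comparison, the benefit of saturation suggested in [1] is exponential.

## 8 Conclusions

When nodes have bounded speed and range, $F$ roaming faults can displace $F\log_q(L/\varepsilon)$ nodes at once. With accurate readings, short bursts and enough connectivity, a memoryless ternary protocol with independent clocks limits the damage to this number plus $O(F)$, and the agreed value does not drift.

Three points remain open. First, the additive constants are not optimized. For $\rho=D=1$ and $g=0$, (3) gives $N\le F(\Lambda+35)$, and $r\ge F(\Lambda+55)+2B$ suffices. The results thus fix the cost per bit, but not the best size of a small network. Second, we do not know whether the term $F\ln(2D)$ in Theorem 2 is necessary. Third, if correctness is required only after the attack ends, the leading terms in Theorem 1(b) and Corollary 1 differ by a factor of two.
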